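\documentclass[11pt,fleqn]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Simultaneous adaptive estimation of the smooth functions of a Gaussian
spectral density matrix via wavelet thresholding and sequential projection}
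\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-spectra, coherences, partial coherences and Cholesky factors are functions
$\phi(F(\omega))$ of the spectral density matrix $F$ of a time series, and each
has its own regularity in $\omega$. We show that one estimator of $F$ can adapt
to all these regularities at once. Consider a centered stationary Gaussian
process of fixed dimension, with $F$ H\"older continuous of order larger than
$1/2$. We construct a non-negative definite estimator $\hF$ such that, whenever
$\phi$ is $C^\infty$ near the range of $F$ and $\phi(F)$ has Besov regularity
$s>1/2$, the squared $L_2$ error of $\phi(\hF)$ is
$\mathcal{O}_p(n^{-2s/(2s+1)})$. The estimator depends neither on $\phi$ nor on
$s$. The proof rests on an oracle inequality with leading constant one, which
holds in any dimension $d$ given a bound on the diagonal of $F$ and on the
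H\"older constants of its columns. Take arbitrary estimators of $N$ functions of
$F$ with two bounded derivatives, computed on half of the sample after adding
white noise. They can be replaced by the plug-in values of one non-negative
definite estimator, and each $L_2$ error grows by at most a multiple of
$\sqrt{\log(ndN)/n}$. We also show that uniform simultaneous adaptation is
impossible in $L_q$ for every $q>2$.
\end{abstract}

\section{Introduction}

The second-order structure of a stationary vector time series is described by
its spectral density matrix $F$. In applications this matrix is read through
derived curves such as log-spectra, coherences, gains and partial coherences, see
Brillinger \cite{Br}. Each of them has the form $\omega\mapsto\phi(F(\omega))$.
One would like to compute them all from the same estimator $\hF$, with
$\hF(\omega)$ non-negative definite, since only then do the estimated curves
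describe an actual process. One would also like each curve to be estimated as
well as its own regularity permits. This paper asks whether the two requirements
are compatible.

For a scalar series, adaptation to unknown regularity was obtained by Neumann
\cite{N} with wavelets and by Comte \cite{Co} with model selection. Bigot, Biscay
Lirio, Loubes and Mu\~niz Alvarez \cite{BBLM} added the requirement of
positivity. They threshold the wavelet coefficients of the periodogram, project
the result onto an exponential family, and state the Kullback-Leibler rate
$(n/\log n)^{-2s/(2s+1)}$ when $\log f\in B^s_{p,q}$ and $s>1/2+1/p$. Their
method uses two descriptions of the spectrum: thresholding acts on $f$, while
regularity is assumed of $\log f$. In dimension one the two functions have the
same regularity. For matrices, different descriptions are no longer equivalent.
If a series with spectral density $f$ is observed together with a copy corrupted
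by white noise, then
\[
F=\begin{pmatrix}f&f\\ f&f+1\end{pmatrix},\qquad
F^{-1}=\begin{pmatrix}1+1/f&-1\\ -1&1\end{pmatrix}.
\]
All entries of $F$ are as rough as $f$, but three entries of $F^{-1}$ are
constant.

Multivariate methods therefore start by choosing a description. Smoothing the
periodogram with a positive kernel preserves positivity when all entries share
one bandwidth. Politis \cite{Po} selects a bandwidth for each entry and corrects
the eigenvalues afterwards. Dai and Guo \cite{DG}, Rosen and Stoffer \cite{RS}
and Krafty and Collinge \cite{KC} smooth the components of a Cholesky
decomposition separately. Chau and von Sachs \cite{CvS} threshold a wavelet
transform that is intrinsic to the manifold of positive definite matrices. In
each case the smoothing responds to regularity in the chosen description.

We prove that, for the $L_2$ loss, no choice has to be made. Suppose that the
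process is centered and Gaussian and that $F$ is H\"older continuous of order
larger than $1/2$, which in the scalar case follows from the condition
$s>1/2+1/p$ of \cite{BBLM}. We construct one non-negative definite estimator
$\hF_n$ such that, in fixed dimension and for every smooth $\phi$, the curve
$\phi(\hF_n)$ converges at the rate $n^{-2s/(2s+1)}$, where $s>1/2$ is the Besov
regularity of $\phi(F)$ (Theorem \ref{th:adapt}). There is no logarithmic
factor, and the rate is minimax for non-degenerate $\phi$. The dimension $d$ may
also grow with $n$, provided the H\"older condition holds for whole columns of
$F$ and $\phi$ involves a bounded number of channels. This adds a term
$(\log n)^4(\log d)/n$ to the risk. To our knowledge no earlier estimator has
been shown to adapt in this way, even to the entries of $F$ and of $F^{-1}$ when
$d=2$. The main tool is an oracle inequality (Theorem \ref{th:oracle}) which
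turns mutually inconsistent estimators of many curves into one valid matrix
estimator. The choice of loss matters, since the analogue of Theorem
\ref{th:adapt} fails in $L_q$ for all $q>2$ (Theorem \ref{th:lower}).

The question is related to the plug-in property of Bickel and Ritov \cite{BR}
and to the targeted estimators of van der Laan and Rubin \cite{vdLR}. These
concern functionals that can be estimated at the rate $n^{-1/2}$, whereas here
each target is a curve with its own unknown rate. Matsuda \cite{Mat} obtains
adaptation to general quadratic losses in a multivariate Gaussian sequence model,
without a constraint or nonlinear functions. For one scalar spectral density,
oracle inequalities with remainder $\log N/n$ are due to Butucea, Delmas, Dutfoy
and Fischer \cite{BDDF}.

Several ideas in the construction come from elsewhere. Chernov and Vovk \cite{CV}
showed by a supermartingale argument that a forecaster can compete with many
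experts who each use their own loss function. We apply this principle along the
frequency axis, with a second-order correction of the weights as in Wintenberger
\cite{W}. The preliminary estimators smooth a linearized periodogram, in the way
that Kennedy \cite{Ke} smooths pseudo-outcomes, and use level-dependent
thresholds of the type introduced by Delyon and Juditsky \cite{DJ}.

Section 2 gives the model and the projection procedure. Section 3 states the
oracle inequality, the adaptive rates and the lower bounds. All proofs are in the
Appendix. The letters $C$ and $c$ stand for positive constants whose values can
change between occurrences.

\section{Statistical framework}

\subsection{The model}

\begin{assump}\label{as1}
We observe $X_1,\dots,X_n$, $n\geq8$, from a centered stationary Gaussian
sequence with values in $\mathbb{R}^d$.
\end{assump}

Let $\T=\mathbb{R}/\mathbb{Z}$, and let $|\omega|$ be the distance from $\omega$
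to $0$ in $\T$. The spectral density matrix $F=(f_{ab})$ is defined by
\[
\Gamma(h):=\E X_{t+h}X_t^{T}=\int_\T F(\omega)e^{2\pi\ii h\omega}d\omega,
\qquad h\in\mathbb{Z}.
\]
It takes values in the space $\HH_d$ of Hermitian $d\times d$ matrices, is
non-negative definite (written $F\succeq0$), and satisfies
$F(-\omega)=\overline{F(\omega)}$. Because of this symmetry we measure errors on
$[0,1/2]$. We write $\|\cdot\|_q$ for the norm of $L_q([0,1/2])$ and
$\|\cdot\|=\|\cdot\|_2$.

\begin{assump}\label{as2}
There are $M\geq1$ and $\alpha\in(1/2,1]$ such that, for all $a\leq d$ and all
$\omega,\omega'\in\T$,
\[
f_{aa}(\omega)\leq M,\qquad
\sum_{b=1}^d|f_{ba}(\omega)-f_{ba}(\omega')|^2\leq M^2|\omega-\omega'|^{2\alpha}.
\]
\end{assump}

For fixed $d$ this only says that $F$ is H\"older continuous of order $\alpha$.
The matrix $F(\omega)$ may be singular.

For a matrix $H$ put $|H|_\infty=\max_{a,b}|H_{ab}|$ and
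$|H|_1=\sum_{a,b}|H_{ab}|$. We allow our functions
$\phi:\T\times\HH_d\to\mathbb{R}$ to depend on the frequency, so that spectra of
filtered series are covered. The curve $\omega\mapsto\phi(\omega,F(\omega))$ is
denoted by $\phi(F)$, and $\partial$ denotes differentiation in the matrix
argument. We call $\phi$ \emph{regular} if it is measurable, is $C^2$ in $H$, and
\[
|\partial\phi(\omega,H)[E]|\leq|E|_\infty,\qquad
|\partial^2\phi(\omega,H)[E,E]|\leq|E|_\infty^2
\]
for all $\omega\in\T$ and $H,E\in\HH_d$.

Let $(\psi_{j,k})$ be the periodized Meyer wavelet basis of $L_2(\T)$, see
\cite{Me}. Level $j=0$ consists of the constant function, and level $j\geq1$ has
$2^{j-1}$ elements. With $h_{j,k}=\int_\T h\psi_{j,k}$, we use the Besov balls
\[
B^s_{p,\infty}(L)=\Big\{h:\ \Big(\sum_k|h_{j,k}|^p\Big)^{1/p}
\leq L2^{-j(s+1/2-1/p)}\ \text{ for all }j\geq0\Big\},
\]
with the usual change for $p=\infty$. They contain the corresponding balls of
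$B^s_{p,q}$ for all $q$.

\subsection{Estimation by sequential projection}\label{sec:proj}

Fix $\sigma\in[0,1]$ and put $Y_t=X_t+\sigma Z_t$, where the $Z_t$ are simulated
independent $N(0,\Id)$ vectors. The added noise prevents one part of the sample
from predicting another too well when $F$ is nearly singular. For a block $B$ of
consecutive times define
\[
W_B(\omega)=\frac1{\sqrt{\#B}}\sum_{t\in B}Y_te^{-2\pi\ii t\omega},\qquad
I_B(\omega)=W_B(\omega)W_B(\omega)^*-\sigma^2\Id .
\]
Let $B_1$ and $B_2$ be the first two blocks of length $\lfloor n/4\rfloor$, and
let $B_3$ consist of the last $m$ times, where $3\leq m\leq n/2$.

The inputs of the procedure are the bound $M$, regular functions
$\phi_1,\dots,\phi_N$, positive numbers $\pi_i$ with $\sum_i\pi_i\leq1$, and
estimators $p_i$ of the curves $\phi_i(F)$ computed from $Y_1,\dots,Y_{n-m}$. We
call the $p_i$ the pilots. Nothing is assumed about them, and the same function
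may occur several times with different pilots. The procedure involves absolute
constants $C_0\geq1$ and $c_0\leq1/64$, which are fixed in Lemmas \ref{lem:tube}
and \ref{lem:mgf}.

\medskip\noindent\textbf{Step 1: localization.} Put $\Lambda=\log(nd)$ and
$\rho=C_0M(\Lambda/n)^{1/4}$. Cut $\T$ into $R=\lceil(n/\Lambda)^{1/2}\rceil$
equal arcs, and let $\tF$ be equal on each arc to the average of $I_{B_1}$ over
that arc. Define the compact convex sets
\[
\mathcal{C}(\omega)=\{H\succeq0:\ \max_aH_{aa}\leq M,\
|H-\tF(\omega)|_\infty\leq\rho\}.
\]
If one of them is empty, we stop and put $\hF=0$. Otherwise we replace $\phi_i$
by the affine function
\begin{equation}\label{eq:lin}
\Phi_i(\omega,H)=\phi_i(\omega,\tF(\omega))
+\partial\phi_i(\omega,\tF(\omega))[H-\tF(\omega)],
\end{equation}
and $p_i(\omega)$ by the nearest point $\bar p_i(\omega)$ of the interval
$\Phi_i(\omega,\mathcal{C}(\omega))$.

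\medskip\noindent\textbf{Step 2: projection.} Put $J=\lfloor(m-1)/2\rfloor$ and
$\eta=c_0/M^2$. Cut $[0,1/2]$ into consecutive intervals $U_1,\dots,U_J$ of equal
length. Then $U_l$ contains the Fourier frequency $l/m$. Write $\av_l$ for the
average over $U_l$, and $I_l=I_{B_3}(l/m)$. Start from the weights
$w_{1,i}=\pi_i$. For $l=1,\dots,J$ in turn, define on $U_l$
\begin{equation}\label{eq:proj}
\hF(\omega)=\underset{H\in\mathcal{C}(\omega)}{\arg\min}\
\sum_{i=1}^Nw_{l,i}\big(\Phi_i(\omega,H)-\bar p_i(\omega)\big)^2,
\end{equation}
taking the minimizer of least Frobenius norm. Then, with $q_i=\Phi_i(\hF)$ and
$y_{l,i}=\Phi_i(\cdot,I_l)$, put
\begin{equation}\label{eq:update}
\delta_{l,i}=\av_l\Big[(q_i-y_{l,i})^2-(\bar p_i-y_{l,i})^2
+\tfrac12(q_i-\bar p_i)^2\Big],\qquad w_{l+1,i}=w_{l,i}e^{\eta\delta_{l,i}}.
\end{equation}
Finally extend $\hF$ to negative frequencies by conjugation.

\medskip
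The estimator always exists and is the spectral density matrix of a real
stationary process. The update (\ref{eq:update}) has a simple meaning. When the
projection has made the $i$th curve fit the periodogram worse than its pilot did,
that curve receives more weight at the following frequencies.

\section{Rates of convergence}

\subsection{An oracle inequality when the bound on $F$ is known}

\begin{theorem}\label{th:oracle}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and that
$F+\sigma^2\Id\succeq\gamma\Id$ for some $\gamma\in(0,1]$. Let
$\phi_1,\dots,\phi_N$ be regular, and let the pilots be any estimators computed
from $Y_1,\dots,Y_{n-m}$. With probability at least $1-4/n$, the estimator
(\ref{eq:proj}) satisfies $\sup_\omega|\hF(\omega)-F(\omega)|_\infty\leq2\rho$ and,
for all $i\leq N$ simultaneously,
\[
\|\phi_i(\hF)-\phi_i(F)\|\leq\|p_i-\phi_i(F)\|
+C(\alpha)M^2\sqrt{\frac{\log(nd/\pi_i)}{\gamma m}} .
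\]
\end{theorem}

One can always take $\gamma=\sigma^2>0$. If $F\succeq\gamma\Id$ one can take
$\sigma=0$, and no noise is added. For $\pi_i=1/N$, $\sigma=1$ and
$m=\lfloor n/2\rfloor$, the remainder is of order $\sqrt{\log(ndN)/n}$. If $d$
and $N$ are polynomial in $n$, this is negligible compared with every rate
$n^{-s/(2s+1)}$. It stays negligible for $m\approx n/\log n$ and
$\sigma^2=1/\log n$, when the pilots see almost the whole sample with almost no
noise.

\subsection{Adaptive estimation}\label{sec:adapt}

We now choose the inputs once and for all, so that the estimator depends on no
unknown quantity and on no particular $\phi$. Take $\sigma=1$ and
$m=\lfloor n/2\rfloor$, and use $M_n=\log n$ in place of $M$ throughout Section
\ref{sec:proj}.

For a set $S$ of $\kappa$ channels, let $H_S$ be the corresponding principal
submatrix of $H$. Identify $\HH_\kappa$ with $\mathbb{R}^{\kappa^2}$ through the
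real and imaginary parts of the entries. Let $\mathcal{D}_{\kappa,r}$ be the set
of $C^r$ functions on $\T\times\HH_\kappa$ whose partial derivatives of orders
$0,\dots,r$ are bounded by $1$. Let
$\mathcal{N}_{\kappa,r}\subset\mathcal{D}_{\kappa,r}$ be a minimal
$n^{-1/2}$-net for the supremum norm on $\T\times\{|H|_\infty\leq M_n\}$. The
entropy bound of Kolmogorov and Tikhomirov, see \cite[Theorem 2.7.1]{vdVW}, gives
\begin{equation}\label{eq:entropy}
\log\#\mathcal{N}_{\kappa,r}\leq C(\kappa,r)\,M_n^{\kappa^2}\,n^{(\kappa^2+1)/(2r)}.
\end{equation}

Given $S$ and $\phi\in\mathcal{N}_{\kappa,r}$, let $\Phi$ be the linearization
(\ref{eq:lin}) of $\phi(\omega,H_S)$. Put $j_1=\lfloor\log_2n\rfloor$, and for
$0\leq j_0\leq j_1$ define
\begin{gather}
\widehat\theta_{j,k}=\int_\T\Phi(\omega,I_{B_2}(\omega))\psi_{j,k}(\omega)d\omega,
\qquad \xi_j=\frac{1+(j-j_0)_+^2}{\sqrt n},\nonumber\\
p_{S,\phi,j_0}=\sum_{j\leq j_1}\sum_k\widehat\theta_{j,k}
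\one\{|\widehat\theta_{j,k}|>\xi_j\}\psi_{j,k}.\label{eq:pilot}
\end{gather}
Let $i$ run over all $(\kappa,r,S,\phi,j_0)$ with $1\leq\kappa\leq d$,
$2\leq r\leq n$, $\#S=\kappa$, $\phi\in\mathcal{N}_{\kappa,r}$ and
$0\leq j_0\leq j_1$. To this index we attach the regular function
$\kappa^{-4}\phi(\omega,H_S)$, the pilot $\kappa^{-4}p_{S,\phi,j_0}$ and the
weight
\begin{equation}\label{eq:prior}
\pi_i=\frac{2^{-\kappa-r}d^{-\kappa}}{(j_1+1)\,\#\mathcal{N}_{\kappa,r}} .
\end{equation}
The resulting estimator is denoted by $\hF_n$. The next theorem is our main
result.

\begin{theorem}\label{th:adapt}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Let $s>1/2$,
$1\leq p\leq\infty$ and $L>0$. Let $S$ be a set of $\kappa$ channels, put
$r=\lceil(\kappa^2+1)(s+2)\rceil$, and let
\[
\mathcal{D}(F)=\{\phi\in\mathcal{D}_{\kappa,r}:\ \phi(F_S)\in B^s_{p,\infty}(L)\}.
\]
Then
\[
\E\sup_{\phi\in\mathcal{D}(F)}\|\phi(\hF_{n,S})-\phi(F_S)\|^2
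\leq C\Big(n^{-\frac{2s}{2s+1}}+\frac{(\log n)^4\log d}{n}\Big),
\]
where $C$ depends only on $M,\alpha,\kappa,s,p$ and $L$.
\end{theorem}

The supremum is inside the expectation, so $\phi$ may be chosen after seeing the
data. Functions that are smooth only near the values of $F$ are handled by a
cutoff.

\begin{corollary}\label{cor}
Fix $d$ and $F$, and suppose that Assumptions \ref{as1} and \ref{as2} hold. Let
$\phi$ be $C^\infty$ on a neighborhood of the graph of $F$ in $\T\times\HH_d$. If
$\phi(F)\in B^s_{p,\infty}(L)$ for some $s>1/2$, $1\leq p\leq\infty$ and $L>0$,
then
\[
\|\phi(\hF_n)-\phi(F)\|^2=\mathcal{O}_p\big(n^{-\frac{2s}{2s+1}}\big).
\]
\end{corollary}

When $F$ is positive definite, the corollary applies to the real and imaginary
parts of the entries of $F$, of $F^{-1}$, of $\log F$ and of the Cholesky factor
for every ordering of the channels. It also applies to squared coherences and
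squared partial coherences. It shows further that $\hF_n$ nearly satisfies any
smooth relation that $F$ satisfies: if $\phi(F)\equiv0$, then
$\|\phi(\hF_n)\|=\mathcal{O}_p(n^{-1/2+\varepsilon})$ for all $\varepsilon>0$,
although the relation is unknown and $F$ itself may only be estimable at a rate
close to $n^{-1/4}$.

\begin{remark}\label{rem}
The simulated noise can be averaged out. The bound of Theorem \ref{th:adapt} also
holds for $\E(\hF_n\,|\,X_1,\dots,X_n)+n^{-1}\Id$, which is not randomized and is
strictly positive definite.
\end{remark}

\begin{remark}
The nets $\mathcal{N}_{\kappa,r}$ are too large for $\hF_n$ to be computed in
practice. For a given list of functions, the list itself can replace the nets,
and (\ref{eq:proj}) is then a convex problem with $j_1+1$ terms for each
function. We do not know whether the order $1/2$ in Assumption \ref{as2} can be
lowered. Quantities that are not local in frequency, such as the Wold
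coefficients, are not covered.
\end{remark}

\subsection{Lower bounds}

The rate in Theorem \ref{th:adapt} cannot be improved even by an estimator
designed for a single function, and the $L_2$ norm cannot be replaced by a
stronger $L_q$ norm. For the second statement, let $\tau$ be a compactly
supported $C^\infty$ function with $\tau(x)=x$ on $[-2,2]$, and define on $\HH_2$
\[
\phi_1(H)=\tau(H_{11}),\qquad\phi_3(H)=\tau(\operatorname{Re}H_{12}),\qquad
\phi_2=\phi_1-\phi_3^2 .
\]

\begin{theorem}\label{th:lower}
Suppose that Assumption \ref{as1} holds.

(i) Let $\phi$ be a $C^\infty$ function on $\HH_d$ with
$\partial\phi(H_0)[E]\neq0$ for some real symmetric matrices $H_0\succ0$ and $E$.
Let $s\geq\alpha$, $M>|H_0|_\infty$ and $L>|\phi(H_0)|$. There is $c>0$, not
depending on $n$, such that every estimator $\widehat h$ satisfies
\[
\sup_F\E_F\|\widehat h-\phi(F)\|^2\geq c\,n^{-\frac{2s}{2s+1}},
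\]
the supremum being over all $F$ that satisfy Assumption \ref{as2} and
$\phi(F)\in B^s_{p,\infty}(L)$.

(ii) Let $d=2$ and $2<q\leq\infty$. For all large $n$ there are
$F_1,F_2\succeq\frac12\Id$ satisfying Assumption \ref{as2} with $M=2$ and
$\alpha=1$, such that $\phi_1(F_1)\equiv\phi_2(F_2)\equiv1$, the curve
$\phi_3(F_1)$ is $1$-Lipschitz, and every $\HH_2$-valued estimator $\hF$
satisfies
\[
n^{\frac{2+1/q}5}\sum_{i=1}^2\E_{F_i}\|\phi_i(\hF)-\phi_i(F_i)\|_q
+n^{\frac{1+1/q}5}\,\E_{F_1}\|\phi_3(\hF)-\phi_3(F_1)\|_q\geq c,
\]
where $c>0$ is an absolute constant.
\end{theorem}

An $L_q$ version of Theorem \ref{th:adapt}, even with logarithmic factors, would
give errors $O(n^{-1/2+\varepsilon})$ for constant curves and
$O(n^{-1/3+\varepsilon})$ for Lipschitz curves, uniformly in $F$. Part (ii)
excludes this, because $(2+1/q)/5<1/2$ and $(1+1/q)/5<1/3$ when $q>2$.

\section{Appendix}

We write $|\cdot|$ for the Euclidean norm of a vector, $e_a$ for the $a$th
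coordinate vector, and $\|\cdot\|_{HS}$, $\|\cdot\|_{op}$ for the Frobenius and
operator norms. In Sections \ref{sec:tech} and \ref{sec:pf1}, constants are
absolute unless a dependence is shown.

\subsection{Technical results for the periodogram}\label{sec:tech}

Let $\|\zeta\|_{\exp}=\inf\{K>0:\E e^{|\zeta|/K}\leq2\}$. We use the following
standard facts, see \cite[Section 2.7]{Ve}. This quantity is a norm. Centered
Gaussian variables satisfy
$\|\zeta\zeta'\|_{\exp}\leq C(\E|\zeta|^2\E|\zeta'|^2)^{1/2}$. If $\zeta$ is real
and centered with $\|\zeta\|_{\exp}\leq K$, then
\begin{equation}\label{eq:mgf}
\E e^{\lambda\zeta}\leq e^{C\lambda^2K^2}\qquad\text{for }|\lambda|\leq c/K .
\end{equation}
If $\mu$ is a centered Gaussian vector with $\E|\mu|^2\leq\varepsilon$, then
diagonalization and Jensen's inequality give
\begin{equation}\label{eq:chi}
\E\exp\big(|\mu|^2/(4\varepsilon)\big)\leq\sqrt2 .
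\end{equation}
Finally, for $\nu\sim N(0,\Sigma)$, a real matrix $T$ and $x>0$,
\begin{equation}\label{eq:hw}
\PP\Big(|\nu^TT\nu-\tr T\Sigma|>2\|\Sigma\|_{op}
\big(\|T\|_{HS}\sqrt x+\|T\|_{op}\,x\big)\Big)\leq2e^{-x},
\end{equation}
see Laurent and Massart \cite{LM} and, for indefinite forms, the appendix of
\cite{BBLM}.

For a block $B$ of length $n'$ we have $\E I_B=K_{n'}*F$. Here $K_{n'}$ is the
Fej\'er kernel, which has integral one and satisfies
$0\leq K_{n'}(\omega)\leq\min\{n',1/(4n'|\omega|^2)\}$. Since $\alpha>1/2$,
\begin{equation}\label{eq:fejer}
\int_\T|\omega|^{1/2}K_{n'}\leq\frac C{\sqrt{n'}},\qquad
\int_\T|\omega|^{2\alpha}K_{n'}\leq\frac{C(\alpha)}{n'} .
\end{equation}
The first bound and Assumption \ref{as2} give
\begin{equation}\label{eq:bias}
|\E I_B(\omega')-F(\omega)|_\infty\leq CM\big(1/\sqrt{n'}+|\omega-\omega'|^{1/2}\big).
\end{equation}

\begin{lemma}\label{lem:lin}
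Suppose that Assumptions \ref{as1} and \ref{as2} hold. Fix channels $a,b$, and
for a bounded complex function $u$ on $\T$ put $z_B(u)=\int_\T u\,(I_B-F)_{ab}$.

(i) If $u$ is deterministic and $x\geq1$, then with probability at least
$1-4e^{-x}$,
\[
|z_{B_1}(u)|\leq CM\big(\|u\|_{L_2(\T)}\sqrt{x/n}+\|u\|_{L_\infty(\T)}\,x/n\big).
\]

(ii) If $\sigma=1$ and $u$ is a function of $(Y_t)_{t\in B_1}$ with
$\|u\|_{L_2(\T)}\leq1$, then $\|z_{B_2}(u)\|_{\exp}\leq C(M,\alpha)/\sqrt n$.
\end{lemma}

\begin{proof}
Put $n'=\lfloor n/4\rfloor$. Let $y\in\mathbb{R}^{2n'}$ list the channels $a$ and
$b$ of $Y$ on the block $B$ under study. Its covariance matrix $\Sigma$ has norm
at most $4M$. We have $\int u\,(W_BW_B^*)_{ab}=y^TTy/n'$, where the only non-zero
block of $T$ is a Toeplitz matrix with symbol $u$. Therefore
$\|T\|_{HS}\leq\sqrt{n'}\|u\|_{L_2(\T)}$ and
$\|T\|_{op}\leq\|u\|_{L_\infty(\T)}$. By (\ref{eq:bias}),
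\begin{equation}\label{eq:z}
|z_B(u)|\leq|y^TTy-\tr T\Sigma|/n'+CM\|u\|_{L_2(\T)}/\sqrt n .
\end{equation}
Part (i) follows from (\ref{eq:hw}), applied to the real and imaginary parts of
$T$.

For (ii), Parseval's identity and Assumption \ref{as2} give
$\sum_h4\sin^2(\pi hx)|\Gamma(h)e_a|^2\leq M^2x^{2\alpha}$ for $0<x\leq1/2$.
Taking $x=2^{-j-2}$ we get
$\sum_{2^j\leq|h|<2^{j+1}}|\Gamma(h)e_a|^2\leq M^22^{-2\alpha j}$, and hence
$\sum_h|h||\Gamma(h)e_a|^2\leq C(\alpha)M^2$. Write $y=\mu+\nu$, where $\mu$ is
the conditional expectation of $y$ given $y'=(Y_t)_{t\in B_1}$, so that $\nu$ is
independent of $y'$. The covariance matrix of $y'$ is at least the identity, and
at most $|h|$ pairs of times in $B_1\times B_2$ are at distance $|h|$. Thus
\[
\E|\mu|^2\leq\|\operatorname{Cov}(y,y')\|_{HS}^2\leq C(\alpha)M^2 .
\]
With $Q=\E\mu\mu^T$ we have
\[
y^TTy-\tr T\Sigma=\big[\nu^TT\nu-\tr T(\Sigma-Q)\big]+\mu^T(T+T^T)\nu
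+\big[\mu^TT\mu-\tr TQ\big].
\]
Given $y'$, both $T$ and $\mu$ are fixed, and
$\|T\|_{op}\leq\|T\|_{HS}\leq\sqrt n$. The first term is controlled by
(\ref{eq:hw}). The second is conditionally centered Gaussian with variance at
most $CMn|\mu|^2$. The third is at most $\sqrt n(|\mu|^2+\E|\mu|^2)$ in modulus.
By (\ref{eq:chi}), each of the three has $\|\cdot\|_{\exp}$-norm at most
$C(M,\alpha)\sqrt n$, and (\ref{eq:z}) gives the claim.
\end{proof}

\begin{lemma}\label{lem:tube}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $\Lambda\leq n$.
If $C_0$ is a large enough absolute constant, the event
$\mathcal{E}=\{\sup_\omega|\tF(\omega)-F(\omega)|_\infty\leq\rho\}$ has
probability at least $1-1/n$.
\end{lemma}

\begin{proof}
We have $(n/\Lambda)^{1/2}\leq R\leq2(n/\Lambda)^{1/2}$. On each arc, every entry
of $F$ is within $MR^{-1/2}$ of its average. Apply Lemma \ref{lem:lin}(i) with
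$x=4\Lambda$ and with $u$ equal to $R$ times the indicator of an arc. The bound
obtained is $CM(\sqrt{R\Lambda/n}+R\Lambda/n)\leq CM(\Lambda/n)^{1/4}$. There are
$Rd^2\leq(nd)^2$ pairs of an arc and an entry, and a union bound finishes the
proof.
\end{proof}

Put $W_l=W_{B_3}(l/m)$, and let $\G_l$ be the $\sigma$-field generated by
$Y_1,\dots,Y_{n-m}$ and $W_1,\dots,W_l$. Put $\mu_l=\E(W_l\,|\,\G_{l-1})$ and
$b_l=\max_a|\mu_{l,a}|^2$. The next lemma says that a Fourier ordinate is almost
unpredictable from everything used before it, however large $d$ is.

\begin{lemma}\label{lem:pred}
Under the assumptions of Theorem \ref{th:oracle}, for all $l\leq J$ and $a\leq d$,
\[
\E|\mu_{l,a}|^2\leq\varepsilon:=\frac{C(\alpha)M^2}{\gamma m},
\]
where $C(\alpha)\geq1$. Moreover $\sum_lb_l\leq4J\varepsilon\log(2nd)$ with
probability at least $1-1/n$.
\end{lemma}

\begin{proof}
To a linear statistic $\sum_tv_t^TY_t$, with $v_t\in\mathbb{C}^d$, associate the
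transfer function $v(\omega)=\sum_tv_te^{2\pi\ii t\omega}$. The covariance of two
such statistics is $\int_\T v^TF_Y\overline{v'}$, where $F_Y=F+\sigma^2\Id$. The
transfer function of $W_{l,a}$ is $\chi_le_a$, where
\[
\chi_l(\omega)=m^{-1/2}\sum_{t\in B_3}e^{2\pi\ii t(\omega-l/m)},\qquad
|\chi_l(\omega)|^2=K_m(\omega-l/m).
\]
By Gaussianity, $\mu_{l,a}$ is a linear combination of the coordinates of $Y_t$
for $t\leq n-m$, and of $W_{l'}$ and $\overline{W_{l'}}$ for $1\leq l'<l$. Since
$0<l\pm l'<m$, every coordinate of its transfer function $v$ is orthogonal to
$\chi_l$ in $L_2(\T)$. We may therefore subtract the constant matrix $F_Y(l/m)$
under the integral, and obtain
\begin{align*}
\E|\mu_{l,a}|^2&=\E\mu_{l,a}\overline{W_{l,a}}
=\int_\T v^T\big(F-F(l/m)\big)e_a\overline{\chi_l}\\
&\leq\|v\|_{L_2(\T)}\,M\Big(\int_\T|\omega|^{2\alpha}K_m\Big)^{1/2}.
\end{align*}
On the other hand $\E|\mu_{l,a}|^2\geq\gamma\|v\|_{L_2(\T)}^2$. Together with
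(\ref{eq:fejer}) this proves the first claim. By (\ref{eq:chi}),
$\E\exp(b_l/(4\varepsilon))\leq2d$. By convexity,
$\E\exp(\sum_lb_l/(4J\varepsilon))\leq2d$, and Markov's inequality gives the
second claim.
\end{proof}

\begin{lemma}\label{lem:mgf}
Under the assumptions of Theorem \ref{th:oracle}, let $D:U_l\to[-2M,2M]$ and
$A:U_l\to\HH_d$ be $\G_{l-1}$-measurable, with $|A(\omega)|_1\leq1$. Put
\[
v=\av_l(D^2),\qquad\zeta=2\av_l\big[D\,\tr A(I_l-F)\big].
\]
If $c_0$ is a small enough absolute constant, then
\[
\E(e^{\pm\eta\zeta}\,|\,\G_{l-1})\leq\exp(\eta v/4+\eta\beta_l),
\qquad\text{where }\beta_l=CM(b_l+\varepsilon).
\]
\end{lemma}

\begin{proof}
Write $W_l=\mu+\nu$ with $\mu=\mu_l$. Then $\nu$ is independent of $\G_{l-1}$,
$\E|\nu_a|^2\leq2M$ for all $a$, and
\[
I_l-F=(\E I_l-F)+(\mu\mu^*-\E\mu\mu^*)+(\mu\nu^*+\nu\mu^*)+(\nu\nu^*-\E\nu\nu^*).
\]
Let $\zeta=\zeta_1+\zeta_2+\zeta_3+\zeta_4$ be the corresponding decomposition.
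The matrix $2\av_l(DA)$ has $|\cdot|_1$-norm at most $2\sqrt v\leq4M$. By
(\ref{eq:bias}) and Lemma \ref{lem:pred},
\[
|\zeta_1|\leq CM\sqrt{v/m}\leq v/8+CM^2/m,\qquad|\zeta_2|\leq4M(b_l+\varepsilon).
\]
Given $\G_{l-1}$, the variable $\zeta_3$ is centered Gaussian with variance at
most $CM^3b_l$, and $\zeta_4$ is centered with
$\|\zeta_4\|_{\exp}\leq CM\sqrt v\leq CM^2$. For small $c_0$ we can apply
(\ref{eq:mgf}) to $\zeta_4$ with $\lambda=\pm2\eta$. The Cauchy-Schwarz
inequality then gives
\[
\E\big(e^{\pm\eta(\zeta_3+\zeta_4)}\,|\,\G_{l-1}\big)
\leq\exp\big(C\eta^2M^3b_l+C\eta^2M^2v\big)\leq\exp\big(\eta Mb_l+\eta v/8\big).
\]
Since $M^2/m\leq\varepsilon$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}\label{sec:pf1}

We begin with the corresponding statement for the affine functions $\Phi_i$. Put
$h_i=\Phi_i(F)$, and recall that $q_i=\Phi_i(\hF)$.

\begin{proposition}\label{prop:affine}
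Under the assumptions of Theorem \ref{th:oracle}, the following holds on
$\mathcal{E}$, outside an event of probability at most $3/n$. For all $i\leq N$,
\[
\|q_i-h_i\|^2\leq\|p_i-h_i\|^2+C(\alpha)M^3\,\frac{\log(nd/\pi_i)}{\gamma m}.
\]
\end{proposition}

\begin{proof}
The event $\mathcal{E}$ belongs to $\G_0$, and we argue on it throughout. There
$F(\omega)\in\mathcal{C}(\omega)$ for all $\omega$, so that
$|\bar p_i-h_i|\leq|p_i-h_i|$. Since $\phi_i$ is regular, the linear part of
$\Phi_i(\omega,\cdot)$ has the form $E\mapsto\tr A_i(\omega)E$ with
$|A_i(\omega)|_1\leq1$. Matrices in $\mathcal{C}(\omega)$ have entries bounded by
$M$. Hence $q_i$, $h_i$ and $\bar p_i$ lie, at each frequency, in an interval of
length at most $2M$.

Put $D_i=q_i-\bar p_i$ and
\[
v_{l,i}=\av_l(D_i^2),\qquad g_{l,i}=2\av_l[D_i(q_i-h_i)],\qquad
\zeta_{l,i}=2\av_l[D_i(y_{l,i}-h_i)].
\]
The weights $w_{l,i}$ and the restriction of $D_i$ to $U_l$ are
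$\G_{l-1}$-measurable, and so are $v_{l,i}$ and $g_{l,i}$. As
$y_{l,i}-h_i=\tr A_i(I_l-F)$, Lemma \ref{lem:mgf} applies to $\zeta_{l,i}$. The
identity $(q_i-x)^2-(\bar p_i-x)^2=-D_i^2+2D_i(q_i-x)$, used with $x=y_{l,i}$ and
with $x=h_i$, gives
\begin{gather}
\delta_{l,i}=g_{l,i}-v_{l,i}/2-\zeta_{l,i},\label{eq:id1}\\
\av_l\big[(q_i-h_i)^2-(\bar p_i-h_i)^2\big]
=\delta_{l,i}+(\zeta_{l,i}-v_{l,i}/2).\label{eq:id2}
\end{gather}

The matrix $\hF(\omega)$ minimizes (\ref{eq:proj}) over a convex set which
contains $F(\omega)$. The derivative of the criterion in the direction
$F(\omega)-\hF(\omega)$ is therefore non-negative. Averaging over $U_l$ yields
\begin{equation}\label{eq:vi}
\sum_iw_{l,i}\,g_{l,i}\leq0 .
\end{equation}
Next, $g_{l,i}^2\leq16M^2v_{l,i}$ and $|g_{l,i}|\leq8M^2$. Since $c_0\leq1/64$,
this gives $\eta^2g_{l,i}^2\leq\eta v_{l,i}/4$ and $|\eta g_{l,i}|\leq1/2$. We now
use (\ref{eq:id1}), Lemma \ref{lem:mgf} and the inequality $e^{x-x^2}\leq1+x$ for
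$|x|\leq1/2$, and find
\begin{equation}\label{eq:step}
\E\big(e^{\eta(\delta_{l,i}-\beta_l)}\,|\,\G_{l-1}\big)
\leq\exp(\eta g_{l,i}-\eta v_{l,i}/4)\leq1+\eta g_{l,i}.
\end{equation}

Consider the processes
\begin{align*}
V_l&=\one_{\mathcal{E}}\sum_i\pi_i
\exp\Big(\eta\sum_{l'\leq l}(\delta_{l',i}-\beta_{l'})\Big),\\
V'_l&=\one_{\mathcal{E}}\sum_i\pi_i
\exp\Big(\eta\sum_{l'\leq l}(\zeta_{l',i}-v_{l',i}/2-\beta_{l'})\Big).
\end{align*}
Because $\beta_l$ does not depend on $i$, the terms of $V_{l-1}$ are proportional
to the weights $w_{l,i}$. So $V$ is a supermartingale by (\ref{eq:vi}) and
(\ref{eq:step}). The process $V'$ is a supermartingale by Lemma \ref{lem:mgf}.
Both start from a value at most $1$. Outside an event of probability at most
$3/n$ we thus have $V_J\leq n$, $V'_J\leq n$ and the bound of Lemma
\ref{lem:pred} on $\sum_lb_l$. Keeping only the $i$th terms of $V_J$ and $V'_J$
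and summing (\ref{eq:id2}) over $l$, we get
\[
2J\big(\|q_i-h_i\|^2-\|\bar p_i-h_i\|^2\big)
\leq\frac2\eta\log\frac n{\pi_i}+2\sum_l\beta_l
\leq\frac{C(\alpha)M^3}\gamma\log\frac{nd}{\pi_i}.
\]
As $2J\geq m/2$, the proposition follows.
\end{proof}

We always have $|\phi_i(\hF)-\phi_i(F)|\leq|\hF-F|_\infty\leq2M$, so Theorem
\ref{th:oracle} is trivial when $\Lambda>n$. Otherwise, by Lemma \ref{lem:tube},
the event $\mathcal{E}$ and the conclusion of Proposition \ref{prop:affine} hold
together with probability at least $1-4/n$. In that case $F(\omega)$ and
$\hF(\omega)$ both lie in $\mathcal{C}(\omega)$, which proves the first claim. By
Taylor's formula $|\phi_i-\Phi_i|\leq\rho^2/2$ on $\mathcal{C}(\omega)$.
Consequently
\[
\|\phi_i(\hF)-\phi_i(F)\|\leq\|q_i-h_i\|+\rho^2,\qquad
\|p_i-h_i\|\leq\|p_i-\phi_i(F)\|+\rho^2 .
\]
Since $\rho^2=C_0^2M^2\sqrt{\Lambda/n}$, the second claim follows by taking
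square roots in Proposition \ref{prop:affine}.

\subsection{Proof of Theorem \ref{th:adapt}}

Constants may now depend on $M,\alpha,\kappa,s,p,L$. Here
$\rho=C_0M_n(\Lambda/n)^{1/4}$, and it is enough to bound the risk by
$C(n^{-2s/(2s+1)}+\rho^4)$. The loss is at most $2$. We may therefore assume that
$\rho\leq1$, which implies $\Lambda\leq n$, and that $n\geq\max(r,e^M)$, so that
Assumption \ref{as2} also holds with $M_n$. Let $j_0$ be the largest integer with
$2^{j_0}\leq n^{1/(2s+1)}$. For $\phi\in\mathcal{D}(F)$, let $\phi_0$ be a nearest
element of $\mathcal{N}_{\kappa,r}$. We first bound the error of the pilots.

\begin{proposition}\label{prop:pilot}
Under these conditions,
\[
\E\Big(\one_{\mathcal{E}}\sup_{\phi\in\mathcal{D}(F)}
\|p_{S,\phi_0,j_0}-\phi(F_S)\|^2\Big)\leq C\big(n^{-\frac{2s}{2s+1}}+\rho^4\big).
\]
\end{proposition}

\begin{proof}
Let $\Phi$ be the linearization of $\phi_0(\omega,H_S)$, and let $\theta_{j,k}$
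be the wavelet coefficients of $\Phi(F)$. The empirical coefficients in
(\ref{eq:pilot}) are $\widehat\theta_{j,k}=\theta_{j,k}+z_{j,k}$, where
\[
z_{j,k}=\int_\T\psi_{j,k}(\omega)\,\partial\phi_0(\omega,\tF_S(\omega))
\big[(I_{B_2}-F)_S(\omega)\big]d\omega .
\]

\noindent\textbf{Stochastic error.} On $\mathcal{E}$, the coordinates of $\tF_S$
lie in $[-M-1,M+1]$. Fix a smooth cutoff which equals $1$ on
$[-M-1,M+1]^{\kappa^2}$ and is supported in $(-M-2,M+2)^{\kappa^2}$. Multiply each
first derivative of $\phi_0$ by this cutoff, and expand the product in the complex
exponentials $(E_\nu)_{\nu\in\mathbb{Z}^{\kappa^2+1}}$ of
$\T\times[-M-2,M+2]^{\kappa^2}$. Since $r-1\geq\kappa^2+2$, integration by parts
bounds the coefficients by $C(1+|\nu|)^{-\kappa^2-2}$, which is summable. Hence,
on $\mathcal{E}$ and for every $\phi_0$,
\[
|z_{j,k}|\leq\bar z_{j,k}:=C\sum_{a,b\in S}\sum_\nu\frac1{(1+|\nu|)^{\kappa^2+2}}
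\Big|\int_\T\psi_{j,k}\,E_\nu(\cdot,\tF_S)\,(I_{B_2}-F)_{ab}\Big| .
\]
Lemma \ref{lem:lin}(ii), applied with the true constant $M$, gives
$\|\bar z_{j,k}\|_{\exp}\leq C/\sqrt n$. So the variable
$\Xi=\sum_{j\leq j_1}\sum_k\bar z_{j,k}^2\one\{\bar z_{j,k}>\xi_j/2\}$, which does
not depend on $\phi$, satisfies
\begin{equation}\label{eq:Xi}
\E\,\Xi\leq\frac Cn\sum_{j\geq0}2^je^{-c(j-j_0)_+^2}\leq\frac{C2^{j_0}}n .
\end{equation}
For real numbers $y=\theta+z$ and $\xi>0$, separating the cases $|z|\leq\xi/2$
and $|z|>\xi/2$ shows that
\begin{equation}\label{eq:ht}
\big(y\one\{|y|>\xi\}-\theta\big)^2\leq4\min(\theta^2,\xi^2)+9z^2\one\{|z|>\xi/2\}.
\end{equation}

\noindent\textbf{Approximation error.} Put $h=\phi(F_S)$. On $\mathcal{E}$ we
have $|\Phi(F)-h|\leq n^{-1/2}+\kappa^4\rho^2$ on $\T$, so that
$\sum_{j,k}(\theta_{j,k}-h_{j,k})^2\leq C(n^{-1}+\rho^4)$. The function $h$ is
H\"older continuous of order $1/2$ with constant $C$. Thus
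$|h_{j,k}|\leq C2^{-j}$, and $\sum_{j>j_1}\sum_kh_{j,k}^2\leq C/n$. Combining
these bounds with (\ref{eq:ht}), we obtain on $\mathcal{E}$
\[
\|p_{S,\phi_0,j_0}-h\|^2\leq C\Big(\sum_{j\leq j_1}\sum_k\min(h_{j,k}^2,\xi_j^2)
+\Xi+\frac1n+\rho^4\Big).
\]
We may assume $p\leq2$, because $B^s_{p,\infty}(L)\subset B^s_{2,\infty}(L)$ for
$p>2$. The levels $j\leq j_0$ contribute at most $2^{j_0}/n$ to the double sum.
For the other levels we use $\min(x^2,\xi^2)\leq|x|^p\xi^{2-p}$. As
$sp+p/2-1>0$, they contribute at most
\[
L^p\sum_{j>j_0}\xi_j^{2-p}2^{-j(sp+p/2-1)}
\leq Cn^{p/2-1}2^{-j_0(sp+p/2-1)}\leq\frac{C2^{j_0}}n .
\]
Since $2^{j_0}/n\leq n^{-2s/(2s+1)}$, the proposition follows from (\ref{eq:Xi}).
\end{proof}

Consider the index $i=(\kappa,r,S,\phi_0,j_0)$. By (\ref{eq:entropy}),
(\ref{eq:prior}) and the choice of $r$,
\[
\log(nd/\pi_i)\leq C\big(\Lambda+M_n^{\kappa^2}n^{1/(2s+4)}\big).
\]
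The entries of $F$ and $\hF_n$ are bounded by $M_n$, so $\phi$ and $\phi_0$ differ
by at most $n^{-1/2}$ at both matrices. Theorem \ref{th:oracle}, used with $M_n$
and $\gamma=1$, shows that with probability at least $1-4/n$ we have, for all
$\phi\in\mathcal{D}(F)$,
\[
\|\phi(\hF_{n,S})-\phi(F_S)\|^2\leq2\|p_{S,\phi_0,j_0}-\phi(F_S)\|^2
+\frac{CM_n^4}n\big(\Lambda+M_n^{\kappa^2}n^{1/(2s+4)}\big).
\]
The last term is at most $C(\rho^4+n^{-2s/(2s+1)})$. The event on which this
inequality or $\mathcal{E}$ fails adds at most $10/n$ to the risk. Theorem
\ref{th:adapt} now follows from Proposition \ref{prop:pilot}.

\medskip
\begin{proof}[Proof of Corollary \ref{cor}]
The graph of $F$ is compact. Multiply $\phi$ by a compactly supported smooth
cutoff which equals $1$ near this graph. A constant multiple of the product
belongs to $\mathcal{D}_{d,r}$, so Theorem \ref{th:adapt} applies to it with
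$S=\{1,\dots,d\}$. By Theorem \ref{th:oracle}, $\hF_n$ converges uniformly to $F$
in probability. With probability tending to one, the cutoff therefore does not
change $\phi(\hF_n)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Let $\E_Z$ denote expectation given $X_1,\dots,X_n$. Taylor's formula at
$\E_Z\hF_n$ gives, for all $\phi\in\mathcal{D}_{\kappa,r}$ and at each frequency,
\[
|\phi(\E_Z\hF_{n,S})-\E_Z\phi(\hF_{n,S})|\leq C\,\E_Z|\hF_n-F|_\infty^2 .
\]
By the first claim of Theorem \ref{th:oracle}, the square of the right side has
expectation at most $C(\rho^4+M_n^4/n)\leq C\rho^4$. By Jensen's inequality,
$\E_Z\phi(\hF_{n,S})$ obeys the bound of Theorem \ref{th:adapt}. Adding
$n^{-1}\Id$ changes $\phi$ by at most $\kappa/n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $F,F'\succeq\lambda\Id$ with $\lambda>0$. Let $\Sigma,\Sigma'$ be the
corresponding covariance matrices of the sample, and put
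$\Delta=\Sigma-\Sigma'$. The two Kullback-Leibler divergences between the laws of
the sample add up to
\begin{equation}\label{eq:kl}
\tfrac12\tr\big(\Sigma^{-1}\Delta\,\Sigma'^{-1}\Delta\big)
\leq\frac{\|\Delta\|_{HS}^2}{2\lambda^2}
\leq\frac n{2\lambda^2}\int_\T\|F-F'\|_{HS}^2 .
\end{equation}
Fix a $C^\infty$ function $\chi:\mathbb{R}\to[0,1]$ which equals $1$ on $[-1,1]$
and vanishes outside $[-2,2]$. Below, $c_1>0$ is a small constant.

\medskip\noindent\textbf{Part (i).} Put $K=\lceil n^{1/(2s+1)}\rceil$ and
$w=1/(8K)$. For $\epsilon\in\{0,1\}^K$ let
\[
h_\epsilon(\omega)=\phi(H_0)+c_1w^s\sum_{l=1}^K\epsilon_l\,\chi\big(|\omega|/w-4l+2\big).
\]
The map $x\mapsto\phi(H_0+xE)$ has a smooth inverse $\vartheta$ near $x=0$. Put
$F_\epsilon=H_0+\vartheta(h_\epsilon)E$. This function is real, symmetric and
even, and $\phi(F_\epsilon)=h_\epsilon$. The perturbation $h_\epsilon-\phi(H_0)$
has H\"older norms of orders $s$ and $\alpha$ at most $Cc_1$. For small $c_1$ it
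follows that $h_\epsilon\in B^s_{\infty,\infty}(L)\subset B^s_{p,\infty}(L)$, that
$F_\epsilon\succeq H_0/2$, and that Assumption \ref{as2} holds. By (\ref{eq:kl}),
changing one coordinate of $\epsilon$ gives a divergence at most
$Cnc_1^2w^{2s+1}\leq Cc_1^2$. The $K$ bumps are orthogonal, and each has squared
norm at least $2c_1^2w^{2s+1}$. Assouad's lemma \cite[Theorem 2.12]{Ts} therefore
bounds the maximal risk from below by $cKw^{2s+1}\geq c\,n^{-2s/(2s+1)}$.

\medskip\noindent\textbf{Part (ii).} Put $w=n^{-1/5}$, assumed smaller than $1/4$.
Let $a=c_1w$ and $\beta(\omega)=a\chi(|\omega|/w)$, and define
\[
F_1=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad
F_2=\begin{pmatrix}1+\beta^2&\beta\\ \beta&1\end{pmatrix}.
\]
For small $c_1$ these matrices have the stated properties. By (\ref{eq:kl}), the
divergence between the laws $\PP_1$ and $\PP_2$ of the sample is at most
$Cna^4w=Cc_1^4$. By Pinsker's inequality, the measure $\min(\PP_1,\PP_2)$ has mass
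at least $1/2$ for small $c_1$. Every real $x$ satisfies $a^2\leq x^2+2a|x-a|$. We
apply this to $x=\phi_3(\hF)$ on $[0,w]$, where $\phi_3(F_1)=a$. Since
$\phi_3^2=\phi_1-\phi_2$, we get for every outcome
\[
a^2w^{1/q}\leq\|\phi_1(\hF)-1\|_q+\|\phi_2(\hF)-1\|_q
+2a\|\phi_3(\hF)-\phi_3(F_1)\|_q .
\]
Integrating with respect to $\min(\PP_1,\PP_2)$ and dividing by $w^{2+1/q}$
proves the claim.

\end{document}
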